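# Sleeping Combinatorial Bandits with Exact Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

In the sleeping combinatorial bandit model of Abhishek, Ghalme, Gujar and Narahari, pulling a set of arms reveals a noisy sample of each arm and also the exact reward of the set. Their algorithm CS-UCB ignores the exact reward, and the known lower bounds fail once it is observed. We determine how far their guarantees can be improved. With $k$ arms and horizon $T\le 2^k$, let $m$ solve $m\log(ek/m)=\log T$. For $1$-Lipschitz rewards, the optimal high-probability regret is $\Theta(\min\{T,\sqrt{kT\log T}/m\})$. For $T\ge 2^k$ it is $\Theta(\min\{2^k,\sqrt{2^k\log T/k}\})$. We also find the optimal instance-dependent rate, and we treat every concave smoothness function. The lower bounds hold even when no arm sleeps. The same rate is optimal in expectation when $T\ge2^{1.1k}$, and also when $T\le 2^{0.9k}$ if availability may react to past samples.

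## 1 Introduction

In a stochastic combinatorial bandit, an algorithm repeatedly pulls a set of base arms, called a super-arm. Its reward is a known function of the unknown means of these arms. In the sleeping version, only some arms are available in each round.

Abhishek et al. [AGGN21] study this problem for general monotone rewards. Under a Lipschitz condition they bound the regret of CS-UCB by $O(\sigma k\log T/\Delta_{\min})$, by $O(\sqrt{\sigma kT\log T})$ and by $\tilde O(k^{1/3}T^{2/3})$. Here $\sigma$ is the ratio of the largest gap to the smallest. They prove no lower bound, and they leave the instance-independent regret under bounded smoothness open.

Their model has an unusual feature. The reward of a round is the number $R_{S_t}(\mu)$, and their protocol reveals it along with the semi-bandit samples (Section 3 and Algorithm 1 of [AGGN21]). This describes a system whose overall performance is measured accurately while its components are only sampled. CS-UCB never uses the number, but a lower bound for the model must allow algorithms that do. The usual hard instances have at most $k$ relevant super-arms, so $k$ pulls solve them. In general, no super-arm has to be tested twice.

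We show that exact rewards save only logarithmic factors until the horizon reaches $2^k$. From then on, the growth of the optimal regret slows from about $\sqrt T$ to $\sqrt{\log T}$. It stops growing only at a doubly exponential horizon. Our upper bound needs the exact rewards, while our lower bounds hold with or without them.

Section 2 states the model and the results. Section 3 introduces the rate and the algorithm, and Section 4 gives the upper and lower bounds. Section 5 evaluates them for Lipschitz rewards. Sections 6 and 7 discuss earlier work and open cases. The appendix contains the remaining proofs.

## 2 Model and Assumptions

There are $k\ge2$ base arms and $T\ge2$ rounds. Arm $i$ has an unknown distribution on $[0,1]$ with mean $\mu_i$. Samples are independent across arms and rounds. Each non-empty $S\subseteq[k]$ has a known reward function $R_S:[0,1]^k\to\mathbb R$ that depends only on the coordinates in $S$.

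In round $t$ the algorithm sees a non-empty set $A_t\subseteq[k]$ and pulls any non-empty $S_t\subseteq A_t$. It observes one sample from each arm of $S_t$, and it observes $R_{S_t}(\mu)$. We use the following assumptions from [AGGN21].

**Property 1 (Monotonicity).** Each $R_S$ is non-decreasing in every coordinate.

**Property 2 (Bounded smoothness).** $|R_S(\nu)-R_S(\nu')|\le f(\max_{i\in S}|\nu_i-\nu_i'|)$ for all $S,\nu,\nu'$.

We take $f$ to be continuous, strictly increasing and concave on $[0,\infty)$, with $f(0)=0$. Then $f$ is subadditive, and $f(ax)\le af(x)$ for $a\ge1$. The Lipschitz setting is $f(x)=Cx$.

We do not restrict computation, so we compare with the exact optimum. This is the case $\gamma=\beta=1$ of [AGGN21]. Logarithms are natural. All constants hidden by $O,\Omega,\Theta$ are universal, and in particular do not depend on $f$.

### Main Results of the Paper

Section 3 defines an explicit rate $\Phi(\Delta)$, which depends on $k$, $T$, $f$ and a lower bound $\Delta$ on the gaps. The instance-independent case is $\Delta=0$.

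- One algorithm has regret $O(\Phi(\Delta))$ for every $\Delta$, in expectation and with probability $1-T^{-2}$ (Theorem 1). The bound does not involve $\sigma$.
- At that confidence level, the rate is optimal for every $k$ and every $T>16$, up to constant factors in the regret and in the gap. It is also optimal in expectation once the horizon is long enough for the given gap (Theorem 2 and Corollary 1).
- For $T\le2^{0.9k}$, the optimal instance-independent expected regret is $\Theta(\Phi(0))$ if availability may react to past samples. For availability fixed in advance, we determine it within a factor $O(\sqrt{\log(ek/\log T)})$ (Theorem 3).

## 3 The Setting

The regret of round $t$ and the total sleeping regret are
$$r_t=\max_{\emptyset\ne S\subseteq A_t}R_S(\mu)-R_{S_t}(\mu),\qquad \mathcal R(T)=\sum_{t=1}^Tr_t .$$
Let $\Delta_{\min}$ be the least positive value that $r_t$ can take, over all availability sets.

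Availability is *oblivious* if the sequence $(A_t)$ is fixed in advance, as in [AGGN21]. It is *reactive* if $A_t$ may depend on earlier pulls and samples.

### Notational Setup

For an integer $n$ with $2\le n\le\min\{T,2^k\}$, let $m(n)\in(0,k]$ be the solution of
$$m\log(ek/m)=\log n .$$
Thus $m(n)=\Theta\big(\log n/\log(ek/\log n)\big)$. Roughly, it is the largest size for which all sets of that size can be tried in $n$ rounds. Put
$$\varepsilon(n,\lambda)=\min\Big\{1,\ \frac1{m(n)}\sqrt{\frac{k\lambda}{n}}\Big\},\qquad \varepsilon_n=\varepsilon(n,\log T).$$
For $0\le\Delta\le f(1)$, define the *effective horizon* and the *rate* by
$$H_\Delta=\max\{n\le\min\{T,2^k\}: f(\varepsilon_n)\ge\Delta\},\qquad \Phi(\Delta)=H_\Delta\, f(\varepsilon_{H_\Delta}).$$
In particular, $H_0=\min\{T,2^k\}$. Part (i) below shows that $H_\Delta$ is well defined.

**Observation 1.** *Let $2\le n\le n'\le\min\{T,2^k\}$. Then:*

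*(i) $m(n)\le k/e$, $\ m(n)\le\frac12\log n$, and $\varepsilon_2=1$;*

*(ii) $1\le m(n')/m(n)\le(\log n'/\log n)^2$;*

*(iii) $\sum_{n=2}^{n'}f(\varepsilon_n)=O(n'f(\varepsilon_{n'}))$.*

### The Algorithm CS-Exact

Let $N_{i,t}$ be the number of pulls of arm $i$ before round $t$. Let $\hat\mu_{i,j}$ be the average of its first $2^j$ samples. The algorithm has a parameter $\tau\ge2$. For integers $j\ge0$ and $q\in[k]$, set
$$\rho_t(j,q)^2=2^{-j}\Big(\log\frac{ek}q+\frac{3\log\max\{t,\tau\}}q\Big).$$
Let $\mathcal C_t$ be the set of all $\nu\in[0,1]^k$ satisfying two conditions.

- **(C1)** $R_{S_s}(\nu)=R_{S_s}(\mu)$ for every $s<t$.
- **(C2)** For all $j$ and $q$, fewer than $q$ arms $i$ have both $N_{i,t}\ge2^j$ and $|\nu_i-\hat\mu_{i,j}|>\rho_t(j,q)$.

This set is compact. CS-Exact chooses a pair $(S_t,\nu_t)$ maximizing $R_S(\nu)$ over non-empty $S\subseteq A_t$ and $\nu\in\mathcal C_t$, and pulls $S_t$. If $\mathcal C_t$ is empty, it maximizes over $\nu\in[0,1]^k$ instead.

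The algorithm uses neither $f$ nor $\Delta$. With $\tau=2$ it does not use $T$ either.

## 4 Regret Analysis

We begin with the upper bound. Its proof does not need monotonicity.

**Theorem 1.** *Let $2\le\tau\le T$ and $0\le\Delta\le f(1)$. On every instance satisfying Property 2 with $\Delta_{\min}\ge\Delta$, under oblivious or reactive availability, CS-Exact has*
$$\mathbb E\,\mathcal R(T)=O(\Phi(\Delta)).$$
*If $\tau=T$, then also $\mathcal R(T)=O(\Phi(\Delta))$ with probability at least $1-T^{-2}$.*

*Proof.* Call round $t$ *covered* if $\mu\in\mathcal C_t$. We use two lemmas, proved in the appendix.

**Lemma 1.** *Round $t$ is uncovered with probability at most $\max\{t,\tau\}^{-3}$. Every round has $r_t\le2f(1)$. A covered round has*
$$r_t\le R_{S_t}(\nu_t)-R_{S_t}(\mu)\le f(1),$$
*and fewer than $2^k$ covered rounds have $r_t>0$.*

**Lemma 2.** *For $2\le n\le\min\{T,2^k\}$, at most $2n$ covered rounds have $r_t>f(2^{10}\varepsilon_n)$.*

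Lemma 2 combines the two kinds of feedback. A super-arm with many poorly sampled arms yields many useful samples at once. If it has few such arms, then the relevant part of the error $\nu_t-\mu$ is sparse after rounding. There are few sparse error patterns, and an exact reward prevents a costly pattern from recurring.

**Putting everything together.** Write $H=H_\Delta$ and $n_1=2^{20}(H+1)$. We claim that at most $2n_1$ covered rounds have positive regret.

If $n_1>\min\{T,2^k\}$, the claim follows from Lemma 1. Otherwise, maximality of $H$ gives $f(\varepsilon_{H+1})<\Delta\le f(1)$, so $\varepsilon_{H+1}<1$. Since $m(\cdot)$ is increasing, $2^{10}\varepsilon_{n_1}\le\varepsilon_{H+1}$. Every positive $r_t$ therefore exceeds $f(2^{10}\varepsilon_{n_1})$, and Lemma 2 proves the claim.

Sort the regrets of the covered rounds in decreasing order. The first four are at most $f(1)=f(\varepsilon_2)$. By Lemma 2, every entry after position $2n$ is at most $2^{10}f(\varepsilon_n)$. By Observation 1(iii), the sum of all entries is at most
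$$4f(\varepsilon_2)+2^{11}\sum_{n=2}^Hf(\varepsilon_n)+2^{11}n_1f(\varepsilon_H)=O(\Phi(\Delta)).$$

The expected number of uncovered rounds is below $1$, and each costs at most $2f(\varepsilon_2)=O(\Phi(\Delta))$. If $\tau=T$, all rounds are covered with probability at least $1-T^{-2}$. ∎

The next result limits every algorithm, including randomized algorithms that know $T$.

**Theorem 2.** *Let $2\le n\le\min\{T,2^k\}$, $\lambda\ge\frac12$ and $g=f(\varepsilon(n,\lambda)/100)$. There is a reward function satisfying Properties 1 and 2 for which the following holds with $A_t=[k]$ in all rounds. For every algorithm there are Bernoulli arms with $\Delta_{\min}\ge g/2$ such that*
$$\mathbb P\{\mathcal R(T)\ge gn/32\}\ge\tfrac12\qquad\text{or}\qquad \mathbb P\{\mathcal R(T)\ge gT/2\}\ge\tfrac1{16}e^{-\lambda}.$$

The construction hides one good super-arm among $\Omega(n)$ candidates of size $O(1+m(n))$. Changing the hidden set changes no exact reward of any other set.

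The construction also explains the factor $m(n)^2$ in $\varepsilon_n^2$. Each pull samples about $m(n)$ arms, and evidence against a candidate accumulates over its roughly $m(n)$ members.

**Corollary 1.** *Let $0\le\Delta\le f(1)$. For every algorithm there is an instance with $A_t=[k]$ and $\Delta_{\min}\ge\Delta/1000$ on which $\mathcal R(T)=\Omega(\Phi(\Delta))$ with probability at least $1/(16T)$. If $H_\Delta\le T^{0.95}$, there is also such an instance with $\mathbb E\,\mathcal R(T)=\Omega(\Phi(\Delta))$.*

*Proof.* Apply Theorem 2 with $n=H_\Delta$. For the first claim take $\lambda=\log T$, so that $g\ge f(\varepsilon_n)/100$.

For the second take $\lambda=\log(eT/n)$. Either alternative then gives $\mathbb E\,\mathcal R(T)\ge gn/(32e)$. Since $\lambda\ge(\log T)/20$, we have $g\ge f(\varepsilon_n)/500$. ∎

For $T>16$ we have $1/(16T)>T^{-2}$. So the high-probability bound of Theorem 1 is optimal. For $\Delta=0$, the bound in expectation is optimal whenever $T\ge2^{1.1k}$. Shorter horizons need a different argument.

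**Theorem 3.** *Let $T\le2^{0.9k}$ and $m=m(T)$. For every algorithm, each of the following holds on some Bernoulli instance satisfying Properties 1 and 2.*

*(a) With $A_t=[k]$ in all rounds, $\mathbb E\,\mathcal R(T)=\Omega\big(Tf(\min\{1,\sqrt{k/(mT)}\})\big)$.*

*(b) With reactive availability, $\mathbb E\,\mathcal R(T)=\Omega(\Phi(0))$.*

The two bounds differ by a factor of at most $\sqrt{\log(ek/m)}$. This is constant when $\log T=\Theta(k)$.

## 5 The Rates for Lipschitz Rewards

For $f(x)=Cx$, the rate takes the following form.

| Range | $\Phi(\Delta)$, up to constants |
|---|---|
| $\Delta=0$, $T\le2^k$ | $C\min\{T,\ \sqrt{kT\log T}/m(T)\}$ |
| $\Delta=0$, $T\ge2^k$ | $C\min\{2^k,\ \sqrt{2^k\log T/k}\}$ |
| $H_\Delta<\min\{T,2^k\}$ | $C^2k\log T/\big(m(H_\Delta)^2\Delta\big)$ |

The first two rows follow from the definition and $m(2^k)=\Theta(k)$. For the third, write $H=H_\Delta$. Observation 1(ii) gives $\varepsilon_{H+1}<\Delta/C\le\varepsilon_H=O(\varepsilon_{H+1})$. Hence $H=\Theta(C^2k\log T/(m(H)^2\Delta^2))$ and $\Phi(\Delta)=\Theta(H\Delta)$.

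Once $\varepsilon_n<1$, the product $\sqrt n\,\varepsilon_n$ is decreasing. So for Lipschitz rewards, a constant factor in $\Delta$ changes $\Phi(\Delta)$ by at most a constant factor. The loss of $1000$ in Corollary 1 is thus immaterial for $\Delta\le C/1000$.

Two examples show the size of the gain.

- At $T=4^k$, the better of a UCB bound and exhaustive testing is of order $C2^k$. The optimal expected regret is $\Theta(C2^{k/2})$.
- At $T=2^k$ and $\Delta=C2^{-k/4}$, with $k$ large, the optimal expected regret is $\Theta(C^2\log T/(k\Delta))$. This is smaller than the familiar $C^2k\log T/\Delta$ by a factor of order $k^2$.

## 6 Related Work

Sleeping regret was studied by Kleinberg et al. [KNS10]. For smooth nonlinear rewards without sleeping, Chen et al. [CWYW16] analyze CUCB. In the Lipschitz case their leading terms are $C^2k\log T/\Delta_{\min}$ and $C\sqrt{kT\log T}$. These already avoid $\sigma$, so they are the bounds to beat. Recent improvements, such as [YWLL25] for semi-bandits and [HHP26] for sleeping semi-bandits, concern additive or cascading rewards and do not use exact reward values.

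Kveton et al. [KWAS15] prove lower bounds for additive rewards, and Merlis and Mannor [MM20] do so for smooth nonlinear rewards. Their hard instances consist of super-arms that are disjoint outside a common core. With exact rewards, one pull of each super-arm solves such an instance. We know of no earlier lower bound for the combination of feedback in [AGGN21], which is the closest work to ours.

Several of our tools have precedents.

- Optimism over hypotheses consistent with noiseless observations appears in [WV13]. The pattern count in Lemma 2 is in the spirit of the eluder dimension [RV13].
- Counting poorly sampled arms at geometric thresholds comes from [KWAS15]. Joint confidence regions for independent arms are used in [CTPL15].
- Needle-in-a-haystack obstructions for structured bandits are studied in [AKS11]. Our change of measure follows [LR85] and the high-probability lower bounds of [GL16].
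- An adversary that withdraws favourable arms adaptively gains a logarithm in the adversarial lower bound of [BCC26]. Jin [Jin26] separates adaptive from oblivious action sets in linear bandits. Theorem 3(b) uses a related idea, but must also keep the exact rewards uninformative.

## 7 Conclusion and Future Work

We determined the optimal high-probability regret in the feedback model of [AGGN21], including the instance-independent regret for every concave smoothness function.

For instance-independent *expected* regret, two cases remain open. Under oblivious availability with $\log T=o(k)$, our bounds differ by $O(\sqrt{\log(ek/\log T)})$. For $2^{0.9k}<T<2^{1.1k}$, Theorem 2 with $n=H_0$ and $\lambda=\log(eT/n)$ leaves a factor of at most $O(\sqrt{\log T})$.

Finally, we make no efficiency claim for CS-Exact. It would be useful to know how much of the gain is possible using only the optimization oracle of CS-UCB.

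## References

[AGGN21] K. Abhishek, G. Ghalme, S. Gujar, Y. Narahari. Sleeping combinatorial bandits. arXiv:2106.01624, 2021.

[AKS11] K. Amin, M. Kearns, U. Syed. Bandits, query learning, and the haystack dimension. COLT, 2011.

[BCC26] F. Bacchiocchi, T. Cesari, R. Colomboni. An efficient minimax-optimal algorithm for adversarial $m$-set bandits. arXiv:2608.12231, 2026.

[CTPL15] R. Combes, M. S. Talebi, A. Proutiere, M. Lelarge. Combinatorial bandits revisited. NeurIPS, 2015.

[CWYW16] W. Chen, Y. Wang, Y. Yuan, Q. Wang. Combinatorial multi-armed bandit and its extension to probabilistically triggered arms. JMLR, 2016.

[GL16] S. Gerchinovitz, T. Lattimore. Refined lower bounds for adversarial bandits. NeurIPS, 2016.

[HHP26] Z. Huang, B. Hu, J. Pan. Worst-case regret bounds for combinatorial Thompson sampling in sleeping semi-bandits. arXiv:2605.09277, 2026.

[Jin26] T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.

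[KNS10] R. Kleinberg, A. Niculescu-Mizil, Y. Sharma. Regret bounds for sleeping experts and bandits. Machine Learning, 2010.

[KWAS15] B. Kveton, Z. Wen, A. Ashkan, C. Szepesvári. Tight regret bounds for stochastic combinatorial semi-bandits. AISTATS, 2015.

[LR85] T. L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. Advances in Applied Mathematics, 1985.

[MM20] N. Merlis, S. Mannor. Tight lower bounds for combinatorial multi-armed bandits. COLT, 2020.

[RV13] D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.

[WV13] Z. Wen, B. Van Roy. Efficient exploration and value function generalization in deterministic systems. NeurIPS, 2013.

[YWLL25] Z. Ye, R. Wang, X. Liu, S. Li. Near-optimal regret for efficient stochastic combinatorial semi-bandits. arXiv:2508.06247, 2025.

## Appendix A: Preliminaries

We view each arm as holding an infinite i.i.d. sequence of samples, revealed in order as the arm is pulled. Besides Markov's and Chebyshev's inequalities, we use two standard facts.

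- **Hoeffding's inequality.** The average of $s$ independent samples in $[0,1]$ deviates from its mean by more than $\rho$ with probability at most $2e^{-2s\rho^2}$.
- **Doob's inequality.** A non-negative submartingale $Y$ satisfies $\mathbb P\{\max_{j\le s}Y_j\ge a\}\le\mathbb EY_s/a$.

Some rewards constructed below are negative. Adding a common constant makes them non-negative and changes nothing else.

## Appendix B: Omitted Proofs

### Proof of Observation 1

The function $x\log(ek/x)$ increases on $(0,k]$. At $x=k/e$ it equals $2k/e>k\log2$. So $m(n)\le k/e$ and $\log(ek/m(n))\ge2$, which gives $m(n)\le\frac12\log n$. Also $\sqrt{k\log T/2}\ge\sqrt{\log 2}>m(2)$, so $\varepsilon_2=1$. This proves (i).

The function $\sqrt x\log(ek/x)$ increases on $(0,k/e]$. Hence both $m(n)$ and $\log n/\sqrt{m(n)}$ increase with $n$. This proves (ii).

By (ii) and concavity,
$$f(\varepsilon_n)\le(1+\log_2(n'/n))^2\sqrt{n'/n}\;f(\varepsilon_{n'}).$$
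The coefficients sum to at most $n'\int_0^1(1+\log_2(1/x))^2x^{-1/2}dx=O(n')$. This proves (iii). ∎

### Proof of Lemma 1

The vector $\mu$ always satisfies (C1). Write $a=\max\{t,\tau\}$ and fix $j,q$. The averages $\hat\mu_{i,j}$ are independent across arms. By Hoeffding's inequality, the probability that at least $q$ of them err by more than $\rho_t(j,q)$ is at most
$$\binom kq\Big(2(ek/q)^{-2}a^{-6/q}\Big)^q\le(2/e)^qa^{-6}.$$
Only the at most $t-1$ indices $j$ with $2^j\le t-1$ matter. Summing over $j$ and $q$ gives at most $3(t-1)a^{-6}\le a^{-3}$.

In every round $S_t$ is optimal for $\nu_t$, so Property 2 gives $r_t\le2f(1)$. In a covered round, $R_{S_t}(\nu_t)\ge\max_{S\subseteq A_t}R_S(\mu)$, which gives the displayed bound. If $S_t$ was pulled earlier, then $R_{S_t}(\nu_t)=R_{S_t}(\mu)$ by (C1), and so $r_t=0$. There are fewer than $2^k$ super-arms. ∎

### Proof of Lemma 2

Let $m=m(n)$ and $\eta=2^9\varepsilon_n$. Call a round *costly* if it is covered and $r_t>f(2\eta)$. If $\eta>1$, no round is costly by Lemma 1. So assume $\eta\le1$, in which case $\eta^2=2^{18}k\log T/(m^2n)$.

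Put $u=m/48$ and $u_h=2^{-h/2}u$. Choose the integer $J$ with
$$\frac{16\log T}{u\eta^2}<2^J\le\frac{32\log T}{u\eta^2}.$$
A *layer* is an integer $h\ge0$ with $2^h\eta\le1$. Since $u\le\log T$, we have $2^J>\eta^{-2}$. So every layer satisfies $h\le J$. We will use $\sum_{h\ge0}2^{-h/2}<3.5$.

**Step 1: few well-sampled arms have large errors.** We show that, in a covered round $t$ and for every layer $h$,
$$\#\{i:N_{i,t}\ge2^{J-h},\ |\nu_{t,i}-\mu_i|\ge2^h\eta\}\le2u_h.\tag{1}$$
Let $q=\lceil u_h\rceil\in[k]$. Since $u_h\le m$, we have $u_h\log(ek/u_h)\le\log n\le\log T$. Therefore
$$4\rho_t(J-h,q)^2\le2^{h-J}\,\frac{16\log T}{u_h}<2^{3h/2}\eta^2\le(2^h\eta)^2.$$
For each arm counted in (1), either $\nu_{t,i}$ or $\mu_i$ is thus farther than $\rho_t(J-h,q)$ from $\hat\mu_{i,J-h}$. Both vectors satisfy (C2). So there are at most $2(q-1)\le2u_h$ such arms.

**Step 2: few rounds pull many poorly sampled arms.** Call round $t$ *wide* if, for some layer $h$, more than $u_h$ arms of $S_t$ have $N_{i,t}<2^{J-h}$. Each arm is pulled at most $2^{J-h}$ times while its count is below this threshold. The number of wide rounds is therefore at most
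$$\sum_h\frac{k2^{J-h}}{u_h}\le\frac{3.5\,k2^J}{u}\le\frac{112\cdot48^2\,k\log T}{m^2\eta^2}\le n.$$

**Step 3: the other costly rounds have few patterns.** Let $t$ be costly and not wide. Define
$$U_t=\{i\in S_t:N_{i,t}<2^J\},\qquad G_t=U_t\cup\{i\in[k]:N_{i,t}\ge2^J\}.$$
Note that $S_t\subseteq G_t$. For $i\in G_t$, let $y_{t,i}$ be $(\nu_{t,i}-\mu_i)/\eta$ rounded to an integer towards zero. For other $i$, let $y_{t,i}=0$. The *pattern* of the round is $(U_t,y_t)$.

For an integer $z$, let $b(z)=\#\{h\ge0:2^h\le|z|\}$. If $|y_{t,i}|\ge2^h$, then $h$ is a layer. Moreover, either $i$ is counted in (1), or $i\in S_t$ and $N_{i,t}<2^{J-h}$. At most $3u_h$ arms qualify. Also $|U_t|\le u$. Summing over $h$ gives
$$|U_t|+\sum_ib(y_{t,i})\le u+3\sum_hu_h\le12u=m/4.\tag{2}$$

Exactly $2^j$ integers have $b(z)=j$. Put $x=m/(ek)\le e^{-2}$. The number of pairs $(U,y)$ satisfying (2) is at most
$$x^{-m/4}\sum_{U\subseteq[k],\,y\in\mathbb Z^k}x^{|U|+\sum_ib(y_i)}=x^{-m/4}\Big(\frac{1+x}{1-2x}\Big)^k\le x^{-m/4}e^{4xk}\le x^{-m}=n.$$
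The last inequality uses $e^{4xk}\le e^{3m/2}\le x^{-3m/4}$.

**Step 4: no pattern occurs twice.** Suppose two such rounds $s<t$ share a pattern. Counts never decrease and $U_s=U_t$, so $S_s\subseteq G_s\subseteq G_t$. Since $y_s=y_t$, we get $|\nu_{s,i}-\nu_{t,i}|\le2\eta$ for all $i\in S_s$. Lemma 1 and condition (C1) for $\nu_t$ now give
$$r_s\le R_{S_s}(\nu_s)-R_{S_s}(\mu)=R_{S_s}(\nu_s)-R_{S_s}(\nu_t)\le f(2\eta).$$
This contradicts the fact that $s$ is costly.

So at most $n$ costly rounds are wide, and at most $n$ are not. ∎

### Proof of Theorem 2

**The construction.** Fix an integer $1\le d\le\lfloor k/2\rfloor$ and a number $0<\theta\le1/8$, and put $g=f(\theta)$. The *candidates* are
$$\mathcal Z=\{Z\subseteq[k-1]:d\le|Z|\le2d\}.$$
For each candidate $Z$, fix a vector $v^Z\in\{0,1,2\}^k$ with support $Z$ and coordinate sum $2d$.

Set $w(\{k\})=0$, and $w(S)=\lceil|S|/(2d)\rceil$ for every other super-arm. With $[x]_+=\max\{x,0\}$, define
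$$R_S(\nu)=\begin{cases}f\Big(\big[\theta+\min_{i\in S}(\nu_i-\tfrac12-\theta v_i^S)\big]_+\Big),&S\in\mathcal Z,\\[3pt] \tfrac g2(1-w(S)),&S\notin\mathcal Z.\end{cases}$$
These functions are monotone. They satisfy Property 2 because $f$ is increasing and subadditive.

Consider Bernoulli arms with means $\mu^0_i=\frac12$, or with means $\mu^Z_i=\frac12+\theta v^Z_i$. Write $\mathbb P_0$ and $\mathbb P_Z$ for the resulting laws.

Under $\mu^0$, every super-arm has reward $\frac g2(1-w(S))$, and hence gap $\frac g2w(S)$.

Under $\mu^Z$, the reward of $Z$ rises to $g$ and *no other reward changes*. Indeed, let $S\ne Z$ be a candidate. The vectors $v^S$ and $v^Z$ are distinct and have equal sums, so $v^Z_i\le v^S_i-1$ for some $i\in S$. Thus $R_S(\mu^Z)=0=R_S(\mu^0)$.

Two consequences follow. Under $\mu^Z$, every pull other than $Z$ costs at least $g/2$. And in all these instances the rewards are integer multiples of $g/2$, so $\Delta_{\min}\ge g/2$.

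Let $L_Z$ be the product of $1+2\theta v_i^Z(2X-1)$ over all observed samples $X$ of arms $i\in Z$. On a history in which $Z$ is never pulled, the exact rewards agree under $\mu^0$ and $\mu^Z$. Hence
$$\mathbb P_Z(F)=\mathbb E_0[L_Z\mathbf 1_F]\quad\text{for every event }F\subseteq\{Z\text{ is never pulled}\}.\tag{3}$$

**The parameters.** Let $m=m(n)$, $d=\min\{\lceil5m\rceil,\lfloor k/2\rfloor\}$ and $\theta=\varepsilon(n,\lambda)/100$. We claim that
$$|\mathcal Z|\ge n/4\qquad\text{and}\qquad\theta\le\frac1{8d}\sqrt{k\lambda/n}.\tag{4}$$

If $d=\lfloor k/2\rfloor$, then $\mathcal Z$ contains at least half of the subsets of $[k-1]$. So $|\mathcal Z|\ge2^{k-2}\ge n/4$. Otherwise $a=k/d\ge2$ and $b=d/m\ge5$, so $a^b\ge a2^{b-1}\ge eab$. Then
$$|\mathcal Z|\ge\binom{k-1}d\ge\tfrac12(k/d)^d=\tfrac12(a^b)^m\ge\tfrac12(ek/m)^m=n/2.$$

If $m\ge1$, the second claim follows from $d\le6m$. If $m<1$, then $d\le5$ and $n<ek$. Its right side is then at least $1/(40\sqrt{2e})>1/100\ge\theta$.

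**The two alternatives.** Let $E$ be the event $\sum_tw(S_t)\le n/16$. If $\mathbb P_0(E)\le\frac12$, the first alternative holds for $\mu^0$. So suppose $\mathbb P_0(E)>\frac12$.

Let $M_Z$ be the total number of samples taken from the arms of $Z$. Define
$$F_Z=\{Z\text{ is never pulled, and }M_Z\le2d^2n/k\}.$$
Fix a history in $E$. It pulls at most $n/16\le|\mathcal Z|/4$ candidates, and it takes at most $dn/8$ samples from the arms in $[k-1]$.

By symmetry, a uniform candidate contains a given arm with probability at most $2d/(k-1)\le4d/k$. So the average of $M_Z$ over candidates is at most $d^2n/(2k)$. At most a quarter of the candidates then have $M_Z>2d^2n/k$. The history therefore lies in $F_Z$ for at least half of the candidates. Consequently some $Z$ has $\mathbb P_0(F_Z)\ge\frac14$. Fix this $Z$.

Under $\mathbb P_0$, each new factor of $1/L_Z$ has conditional mean at most $(1-16\theta^2)^{-1}\le e^{32\theta^2}$. So $e^{-32\theta^2M_Z}/L_Z$ is the final value of a supermartingale that starts at $1$. With (4), this gives
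$$\mathbb E_0[\mathbf 1_{F_Z}/L_Z]\le e^{64\theta^2d^2n/k}\le e^\lambda.$$
By (3) and the Cauchy–Schwarz inequality,
$$\mathbb P_Z(F_Z)\ge\frac{\mathbb P_0(F_Z)^2}{\mathbb E_0[\mathbf 1_{F_Z}/L_Z]}\ge\frac{e^{-\lambda}}{16}.$$
On $F_Z$ the regret under $\mu^Z$ is at least $gT/2$. This is the second alternative. ∎

### Proof of Theorem 3

Since $m\le\log T$, the bound in (a) is at most $\Phi(0)=Tf(\varepsilon_T)$. In the first two cases we prove $\Omega(\Phi(0))$ with all arms available, which gives both parts. Let $\kappa_0$ be a sufficiently large universal constant.

**Case 1: $m<1$ or $k<50$.** Then either $T<ek$ or $T$ is bounded, and in both situations $\varepsilon(T,1)=\Omega(1)$. Theorem 2 with $n=T$ and $\lambda=1$ gives expected regret $\Omega(Tf(1))$.

**Case 2: $k\ge50$ and $k/m\le\kappa_0$.** Here $\varepsilon_T\le\kappa_0/\sqrt T$. Use the construction above with $d=\lfloor k/2\rfloor$ and $\theta=1/(40\sqrt T)$.

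Some candidate $Z$ is pulled with $\mathbb P_0$-probability at most $T/2^{k-2}\le4\cdot2^{-k/10}$. Also $\mathbb E_0L_Z=1$ and $\mathbb E_0L_Z^2\le(1+16\theta^2)^{kT}\le e^{k/100}$. By (3) and Cauchy–Schwarz,
$$\mathbb P_Z\{Z\text{ is never pulled}\}\ge1-2\cdot2^{-k/20}e^{k/200}\ge\tfrac12.$$
The expected regret under $\mu^Z$ is at least $Tf(\theta)/4=\Omega(\Phi(0))$.

**Case 3: $m\ge1$ and $k/m>\kappa_0$.** Put $d=\lceil16m\rceil\le17m$ and $\kappa=k/d\ge\kappa_0/17$. Choose
$$\begin{aligned}&\text{for (a):}&&p=2/\kappa,&&\theta=\tfrac1{120}\min\{1,\sqrt{\kappa/T}\};\\ &\text{for (b):}&&p=\kappa^{-1/2},&&\theta=\tfrac1{120}\min\{1,\sqrt{\kappa\log\kappa/T}\}.\end{aligned}$$
Let $g=f(\theta)$. We have $\kappa=\Theta(k/m)$ and $\log\kappa=\Theta(\log T/m)$. So in each part it suffices to prove expected regret at least $gT/2$.

Now let $w(S)=\lceil|S|/d\rceil$. Set $R_S(\nu)=f([\min_{i\in S}\nu_i-\frac12]_+)$ if $|S|=d$, and $R_S=g(1-w(S))$ otherwise. Properties 1 and 2 hold as before.

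Independently, make each arm *high* (mean $\frac12+\theta$) with probability $p$, and *low* (mean $\frac12$) otherwise. It suffices to bound the regret averaged over this prior.

A *hit* is a pull of exactly $d$ arms, all of them high. A hit earns $g$. Any other pull $S$ earns $g(1-w(S))$.

Let $L_i$ be the product of $1+2\theta(2X-1)$ over the samples of arm $i$ seen so far. Call the arm *exposed* from the first time that $L_i\ge4$. In (a), all arms are always available. In (b), $A_t$ is the set of unexposed arms, or $\{1\}$ if there are none.

*The blind run.* Run the algorithm on the true samples, but always report the reward $g(1-w(S_t))$. This run makes the same pulls as the real run up to and including the first hit. Stop it after round $T$, or just before a pull that would make $\sum_tw(S_t)$ exceed $T$. It takes at most $dT$ samples. Consider the event

> $(\ast)$ The stopped blind run has no hit, and at least $d$ high arms are still available at its end.

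On $(\ast)$ the real regret is at least $gT$. To see this, note that each pull so far cost $gw(S_t)\ge g$, which suffices if all $T$ rounds were played. Otherwise consider the next pull. If it is not a hit, it takes the total cost above $gT$. If it is a hit, it has $w=1$, so the total was already $gT$. It remains to show $\mathbb P(\ast)\ge\frac12$.

In the blind run, the reported rewards and the availability sets are functions of the pulls and samples. Given the history and the next chosen set, the arms are therefore independent. Arm $i$ is high with conditional probability
$$\pi_i=\frac{pL_i}{1-p+pL_i}.$$
We have $\pi_i\ge p\min\{1,L_i\}$. An unexposed arm has $\pi_i\le4p\le\kappa^{-1/4}$. Also $T=(ek/m)^m\le(47\kappa)^m$. A union bound over the rounds gives
$$\mathbb P\{\text{some hit contains at least }d/2\text{ unexposed arms}\}\le T\kappa^{-d/8}\le(47/\kappa)^m\le\tfrac1{10}.\tag{5}$$

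*Part (a).* Stop the martingale $\pi_i$ when arm $i$ is exposed or the run ends. As a function of $L_i$, the posterior $\pi_i$ is concave, increasing and zero at $0$. So each sample of an unexposed arm changes it by at most $2\theta\pi_i\le8\theta p$. At exposure $4\le L_i\le5$, and hence $2p\le\pi_i\le5p$. Orthogonality of martingale increments gives
$$p^2\,\mathbb E[\#\text{ exposed arms}]\le\sum_i\mathbb E(\pi_i^{\rm stop}-p)^2\le64\theta^2p^2dT.$$
The expected number of exposed high arms is thus at most
$$5p\cdot64\theta^2dT=640\,\theta^2dT/\kappa\le d/20.$$
By Markov's inequality, there are at least $d/2$ of them with probability at most $\frac1{10}$. Together with (5), a hit has probability at most $\frac15$.

The number of high arms has mean $2d$ and variance at most $2d$. It is below $d$ with probability at most $2/d\le\frac18$. Hence $\mathbb P(\ast)\ge1-\frac15-\frac18>\frac12$.

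*Part (b).* A hit now consists only of unexposed arms, so it has probability at most $\frac1{10}$ by (5). We show that enough high arms stay unexposed.

Let $s=8T/\kappa$. Call an arm *quiet* if it is low and, along its infinite sample sequence, $L_i$ never reaches $4$ and stays at least $\kappa^{-1/4}$ during the first $\lfloor s\rfloor$ samples.

For a low arm, $L_i$ is a martingale and $1/L_i$ is a submartingale. By Doob's inequality, the two requirements fail with probabilities at most $\frac14$ and
$$\kappa^{-1/4}(1-4\theta^2)^{-s}\le\kappa^{-1/4}e^{8\theta^2s}\le\kappa^{-1/5},$$
respectively. For $\kappa_0$ large, the arms are therefore independently quiet with probability at least $0.7$. Since $k\ge\kappa_0$, Chebyshev's inequality shows that at least $5k/8$ arms are quiet with probability at least $\frac9{10}$.

At most $dT/s=k/8$ arms receive more than $s$ samples. So with probability at least $\frac9{10}$, at least $k/2$ arms end the run unexposed and with $L_i\ge\kappa^{-1/4}$.

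This last event is determined by the observed history. Given such a history, each of these arms is independently high with probability at least $p\kappa^{-1/4}=\kappa^{-3/4}$. The number of high arms among them has mean at least $d\kappa^{1/4}/2\ge2d$, and variance at most its mean. By Chebyshev's inequality, it is below $d$ with probability at most $2/d\le\frac18$. Hence
$$\mathbb P(\ast)\ge1-\tfrac1{10}-\tfrac1{10}-\tfrac18>\tfrac12 .$$
This proves part (b). ∎
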